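\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Exact Stability Conditions and Sharp Queue Bounds for Monotone Ramp Metering under Markovian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random losses of highway capacity create on-ramp queues that interact through congestion spillback. Tang, Jin, Kurzhanskiy and Amin gave a sufficient condition for the stability of these queues in a cell transmission model with $K$ buffers and Markovian capacities. We give a necessary and sufficient condition for every $K$ and every \emph{monotone} meter, and we also allow Markovian demands. Monotone meters include all affine meters whose gain is at most the congestion wave speed. Each buffer has an exact drift $D_k$, and the highway is stable if and only if all $K$ drifts are negative. Our main estimate bounds the long-run mean queue of any buffer with $D_k<0$ by $d/|D_k|$, even when other buffers are critical or overloaded. In units weighted by the mainline ratios, $d$ is an explicit function of the perturbation process alone. It does not depend on the controller, the speeds or the cell storage. We also prove exponential tail bounds for stable highways and an $O(T^{-1/2})$ error bound for estimating the drifts from a simulation of length $T$. Examples show that the mean bound is asymptotically attained, and that it can fail for every gain above the wave speed.
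\end{abstract}

\section{Introduction}

\subsection{Motivation}

A ramp meter protects the mainline by storing vehicles on the ramp. When capacity drops at random, an operator needs to know whether the stored vehicles will be served and how long the queues will be. Neither question can be answered for one ramp in isolation. A discharging queue takes space from upstream traffic and sends more traffic to the downstream merges.

Tang, Jin, Kurzhanskiy and Amin \cite{tang} studied these questions in a cell transmission model \cite{daganzo} with Markovian capacities and affine meters. Their main theorems define a mean drift $\bar D$ by maximizing a weighted net flow over an invariant set, separately in each capacity mode. If $\bar D<0$, the queues are stable, and their long-run mean is at most an unspecified constant divided by $|\bar D|$.

This test can discard a substantial range of demands. In the two-cell example of \cite{tang}, it certifies no controller once the mainline demand reaches 3775 veh/hr. We show that one fixed affine controller stabilizes that highway for every demand below 4000 veh/hr, which is the capacity of the first cell. This motivates the search for an exact drift, and for queue bounds that remain valid all the way to the true stability boundary.

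\subsection{Related work}

Jin and Amin \cite{jin19,jintandem} obtained separate necessary and sufficient stability conditions for switching traffic models with spillback. Sufficient conditions for metered highways and for flow networks were developed in \cite{jin18,tang,tangjin}. They are known to be necessary in special cases, such as a decoupled two-cell highway \cite[Corollary~1]{tang} or a network with unlimited link storage \cite{tangjin}. Pooladsanj, Savla and Ioannou \cite{pool} study the throughput of ramp metering in a different, microscopic model.

Testing stability by saturating queues is a classical idea. It underlies the saturation rule of Baccelli and Foss \cite{bf95} and the dominant systems of Szpankowski \cite{szp}. Closest to our criterion is that of Borst, Jonckheere and Leskel\"a \cite{borst}, who use saturated subsystems for birth--death queues with monotonically coupled service rates. Baccelli and Foss \cite{bf04} obtain moment and tail estimates by comparing a network with a single queue. In our model, a buffer is served at a rate that depends on the history of all the other unbounded queues. This rate can have arbitrarily long memory, which is the main obstacle to a uniform queue bound.

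We use several known tools. The backward construction of stationary processes is due to Loynes \cite{loynes}. The link between order preservation, conservation and $\ell_1$ contraction is due to Crandall and Tartar \cite{ct}; see Como \cite{como} for flow networks. Bounding a mean queue by balancing its second moment is Kingman's method \cite{kingman}. We combine these with a covariance identity for Poisson processes, in the form given by Last and Penrose \cite{lp}.

\subsection{Our contributions}

For monotone meters, defined in Section~\ref{sec_model}, we address two questions:
\begin{enumerate}
\item[(i)] Exactly when are the $K$ interacting queues stable, and how can this be checked?
\item[(ii)] How large can a queue be, given its own stability margin?
\end{enumerate}

For (i), we saturate one buffer at a time and measure its net inflow $D_k$. Stability is equivalent to $\max_kD_k<0$, boundary cases included (Theorem~\ref{thm_main}). These drifts never exceed the mean drift of \cite{tang} (Proposition~\ref{prp_compare}). Each can be estimated to accuracy $\varepsilon$ over a simulated time polynomial in $K$, $1/\varepsilon$, the total storage and the constant $d$ (Theorem~\ref{thm_estimate}).

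For (ii), we prove the bound $d/|D_k|$ for each buffer separately (Theorem~\ref{thm_main}). The key observation is that one mode transition displaces a limited expected number of vehicles, and a saturated buffer absorbs each displaced vehicle at most once. This controls the covariance between a queue and its net inflow without any estimate of how fast the highway forgets its past. For stable highways we deduce exponential tails, with a rate proportional to the stability margin (Theorem~\ref{thm_tail}).

Our class contains the affine meters with gain $\kappa_k\le w_k$, where $w_k$ is the congestion wave speed. The gains selected in the two- and three-cell examples of \cite{tang} lie in this range. The sufficient conditions of \cite{tang} allow larger gains too, and we do not supersede them for non-monotone meters. Some restriction is unavoidable for our queue bound, which has a counterexample for every ratio $\kappa_k/w_k>1$ (Proposition~\ref{prp_sharp}).

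Section~\ref{sec_model} sets up the model. Section~\ref{sec_mean} treats stability and mean queues, and Section~\ref{sec_tail} treats tails and estimation. Section~\ref{sec_conclude} concludes. All proofs are in the appendices.

\section{Modeling and formulation}\label{sec_model}

\subsection{Stochastic traffic model}

We use the model of \cite{tang}, with demands that may depend on the mode. There are $K$ cells, and buffer $k$ feeds cell $k$. Buffer 1 holds the upstream mainline traffic. Cell $k$ has length $l_k$, free-flow speed $v_k$, wave speed $w_k$ and jam density $n_k^{\rm jam}$, all positive. For $k<K$, a fraction $\beta_k\in(0,1]$ of its outflow enters cell $k+1$. Buffer $k$ has discharge capacity $U_k<\infty$. The state $x=(q,n)$ consists of queues $q_k\ge0$ and densities $n_k\in[0,n_k^{\rm jam}]$.

The mode $S(t)$ is an irreducible Markov chain on a finite set $\mathcal S$, with transition rates $\lambda_{s,s'}$ (where $\lambda_{s,s}=0$) and stationary law $p$. In mode $s$, cell $k$ has capacity $F_{k,s}\ge0$ and buffer $k$ has demand $\alpha_{k,s}\in[0,U_k]$. Put $F_k^{\max}=\max_sF_{k,s}$ and $\bar\alpha_k=\sum_sp_s\alpha_{k,s}$.

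For $k\ge2$, the meter $\mu_k$ is a nonnegative, nonincreasing Lipschitz function of $n_k$. We set $\mu_1=\infty$ and write
\[
R_k(n_k)=w_k(n_k^{\rm jam}-n_k),\qquad m_k(n_k)=\min\{U_k,R_k(n_k),\mu_k(n_k)\}.
\]
The flows and the dynamics are
\begin{subequations}\label{eq_model}
\begin{align}
r_k&=\begin{cases}m_k(n_k),&q_k>0,\\ \min\{\alpha_{k,s},m_k(n_k)\},&q_k=0,\end{cases}\\
f_k&=\min\Big\{v_kn_k,\ F_{k,s},\ \frac{R_{k+1}(n_{k+1})-r_{k+1}}{\beta_k}\Big\},\quad k<K,\\
f_K&=\min\{v_Kn_K,F_{K,s}\},\\
\dot q_k&=\alpha_{k,s}-r_k,\qquad l_k\dot n_k=\beta_{k-1}f_{k-1}+r_k-f_k,
\end{align}
\end{subequations}
where $\beta_0f_0=0$. A solution $X(t)=(Q(t),N(t))$ is absolutely continuous and satisfies \eqref{eq_model} almost everywhere.

We call the meters \emph{monotone} if, for each $k\ge2$,
\begin{equation}\label{eq_monotone}
n_k\mapsto\min\{\beta_{k-1}F_{k-1}^{\max},\ R_k(n_k)-m_k(n_k)\}\quad\text{is nonincreasing}.
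\end{equation}
In words, a denser cell never offers more usable space to the mainline. Unmetered ramps and fixed-rate meters satisfy \eqref{eq_monotone}. So does the affine meter
\[
\mu_k(n_k)=(u_k-\kappa_kn_k)^+\quad\text{with }0\le\kappa_k\le w_k,
\]
because $m_k$ is then $w_k$-Lipschitz. Under \eqref{eq_monotone}, solutions exist and are unique; see Lemma~\ref{lmm_compare} in Appendix~A.

\emph{Units.} Let $\gamma_k=\prod_{j=k}^{K-1}\beta_j$. Multiply every queue and flow with index $k$ by $\gamma_k$, multiply $n_k$ and $n_k^{\rm jam}$ by $\gamma_kl_k$, and divide $v_k,w_k,\kappa_k$ by $l_k$. This gives the same model with $\beta_k=l_k=1$, and it preserves \eqref{eq_monotone}. We use these units from now on, except in the example of Section~\ref{sub_example}. Let $B=\sum_kn_k^{\rm jam}$ be the total storage.

\subsection{Problem formulation}

As in \cite{tang}, the highway is \emph{stable} if there is $Z<\infty$ such that, from every initial mode and state,
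\begin{equation}\label{eq_stable}
\limsup_{t\to\infty}\frac1t\int_0^t\E\Big[\sum_{k=1}^KQ_k(\tau)\Big]\dd\tau\le Z.
\end{equation}
We will characterize \eqref{eq_stable} and bound the queues in terms of two quantities.

The first is a drift for each buffer. A buffer is \emph{saturated} if its queue is held at $+\infty$, so that $r_k=m_k(n_k)$ at all times. We write $|x|$ for the sum of the finite coordinates of $x$. In the \emph{$k$-saturated run}, buffer $k$ is saturated, all cells and all other buffers start empty, and $S(0)$ has law $p$. Along this run, define
\begin{equation}\label{eq_drift}
c_k=\lim_{t\to\infty}\E[m_k(N_k(t))],\qquad D_k=\bar\alpha_k-c_k.
\end{equation}
The limit exists for monotone meters (Appendix~A). It depends on the meters and on the other demands, but not on the demand of buffer $k$. We call $D_k$ the \emph{exact drift}.

The second quantity measures the size of the perturbations. For modes $s,s'$, let
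\begin{align}
a(s,s')&=\sum_{k<K}|F_{k,s}-F_{k,s'}|+(F_{K,s'}-F_{K,s})^++\sum_{k=1}^K(\alpha_{k,s}-\alpha_{k,s'})^+,\label{eq_a}\\
C(s,s')&=\inf\ \E\int_0^\infty a(S(t),S'(t))\dd t.\nonumber
\end{align}
The infimum is over all couplings of two mode chains started at $s$ and $s'$. It is finite, since the chains can run independently until they meet and together afterwards. Define
\begin{equation}\label{eq_d}
d=\frac12\sum_{s,s'}p_s\lambda_{s,s'}\big(C(s,s')^2+C(s',s)^2\big).
\end{equation}

For instance, suppose that demands are constant and that the cells switch independently between two capacities. Let the two capacities of cell $j$ differ by $\Delta_j$, with switching rates $\lambda_j,\lambda_j'$. Cell $j$ switches at stationary rate $2\lambda_j\lambda_j'/(\lambda_j+\lambda_j')$. Two chains that differ only in cell $j$ can be made to meet in mean time $1/(\lambda_j+\lambda'_j)$. Hence
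\begin{equation}\label{eq_indep}
d\le\sum_{j=1}^K\frac{2\lambda_j\lambda_j'\Delta_j^2}{(\lambda_j+\lambda_j')^3}.
\end{equation}
This bound has one term per cell, although there are $2^K$ modes.

\section{Stability and mean queue sizes}\label{sec_mean}

\subsection{Main result}

Under monotone metering, a buffer is offered the least service when it never empties. It is therefore natural to compare its demand with $c_k$. This comparison determines stability and also controls the size of the queue.

\begin{thm}\label{thm_main}
Consider a $K$-cell highway with monotone meters.
\begin{enumerate}
\item[(i)] The highway is stable if and only if $\max_kD_k<0$.
\item[(ii)] If $D_k<0$, then from every initial mode and state,
\begin{equation}\label{eq_bound}
\limsup_{t\to\infty}\frac1t\int_0^t\E[Q_k(\tau)]\dd\tau\le\frac{d}{|D_k|}.
\end{equation}
No condition on the other drifts is needed.
\item[(iii)] For every $k$, and from every initial mode and state, $Q_k(t)/t\to D_k^+$ almost surely.
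\end{enumerate}
\end{thm}

The proof is in Appendix~A. If $Q_k$ and $D_k$ are measured in the original units, the constant in \eqref{eq_bound} becomes $d/\gamma_k^2$.

Next we compare the exact drift with drifts obtained from weighted net flows. Let $e_k$ be the state with $q_k=1$ and all other coordinates zero.

\begin{prp}\label{prp_compare}
Assume monotone meters. Let $\mathcal M$ be a forward invariant set that contains a ray $\{x+Le_k:L\ge0\}$. Let $g_1,\dots,g_K\ge0$ with $g_k=1$, and let $\psi$ be a continuously differentiable function of $n$. Suppose that, in each mode $s$,
\[
\sum_jg_j\dot q_j+\nabla\psi(n)\cdot\dot n\le b_s\quad\text{on }\mathcal M\cap\{q_k>0\}.
\]
Then $D_k\le\sum_sp_sb_s$.
\end{prp}

The proof, in Appendix~D, works in either system of units. The mean drifts $\bar D$ in Theorems~1 and~2 of \cite{tang} are maxima over $k$ of bounds of this form, on the invariant sets constructed there. Thus $\max_kD_k\le\bar D$ for monotone meters.

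\subsection{Numerical example}\label{sub_example}

Consider the two-cell highway of \cite[Section~3.2]{tang}, in vehicles, kilometers and hours:
\begin{gather*}
v_k=100,\quad w_k=25,\quad n^{\rm jam}=(200,300),\quad\beta_1=3/4,\quad U=(4000,1200),\\
F_{1,s}=4000,\quad F_{2,1}=6000,\quad F_{2,2}=3000,\quad\lambda_{1,2}=\lambda_{2,1}=0.9,\quad\alpha_2=600.
\end{gather*}
We vary the constant mainline demand $\alpha_1\in[0,4000]$. The cell lengths are arbitrary.

\begin{prp}\label{prp_example}
For this highway, the mean drift in Theorem~1 of \cite{tang} is at least $\alpha_1-3775$ for every affine meter. The meter $\mu_2(n_2)=(4500-25n_2)^+$ is stabilizing for every $\alpha_1<4000$. No meter is stabilizing for $\alpha_1=4000$.
\end{prp}

The verification in Appendix~E uses no simulation. Here Theorem~\ref{thm_main} certifies the whole stabilizable range, and the restriction to monotone meters costs no throughput.

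\section{Queue tails and drift estimation}\label{sec_tail}

\subsection{Main result}

Long ramp queues block surface streets, so their probability matters as well as their mean. Fix positive numbers $\bar a\ge\max_{s,s'}a(s,s')$ and $\bar C\ge\max_{s,s'}C(s,s')$, and let $\nu=\bar a\bar C$.

\begin{thm}\label{thm_tail}
Assume monotone meters and $\varepsilon:=-\max_kD_k>0$. Put
\[
\theta=\frac{\varepsilon}{8K\nu},\qquad L=8B+4\bar C+\frac{K(12d+32\nu)}{\varepsilon}.
\]
From every initial mode and state, $\limsup_{t\to\infty}\E[e^{\theta|X(t)|}]\le e^{\theta L}$. In particular,
\[
\limsup_{t\to\infty}\Pr\Big\{\sum_kQ_k(t)>L+z\Big\}\le e^{-\theta z},\qquad z\ge0.
\]
\end{thm}

To apply Theorems~\ref{thm_main} and~\ref{thm_tail}, one needs the drifts. The $k$-saturated run need not approach a finite steady state, because saturating one buffer can overload others. Its time averages nevertheless converge at an explicit rate. Along this run, let
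\[
\hat D_k(T)=\frac1T\int_0^T\big(\alpha_{k,S(t)}-m_k(N_k(t))\big)\dd t.
\]

\begin{thm}\label{thm_estimate}
Assume monotone meters. For every $k$ and $T>0$, whether or not the highway is stable,
\begin{align}
0\le D_k-\E[\hat D_k(T)]&\le\frac BT+2(K-1)\sqrt{\frac dT},\label{eq_bias}\\
\E|\hat D_k(T)-D_k|&\le\frac BT+2(K+1)\sqrt{\frac dT}.\label{eq_error}
\end{align}
\end{thm}

These theorems are proved in Appendices~B and~C. By Markov's inequality, a run of length
\[
T=\max\{8B/\varepsilon,\ 256(K+1)^2d/\varepsilon^2\}
\]
has error below $\varepsilon$ with probability at least $3/4$. Take the median of $O(\log(K/\delta))$ independent runs for each buffer. With probability at least $1-\delta$, this decides stability whenever $|\max_kD_k|\ge\varepsilon$. For independent two-state perturbations, \eqref{eq_indep} shows that $T$ has no factor exponential in $K$ when the weighted parameters are bounded. By comparison, the coordinated test of \cite{tang} is formulated as a non-convex maximization over $2^{K-1}$ boxes for each buffer and each mode.

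\subsection{Numerical example}

Two solvable highways show the limits of these bounds. In both, $v_k=w_k=1$ and $n_k^{\rm jam}=8$. The capacity of the last cell switches between $2-h$ and $2+h$ at rate 1 in each direction.
\begin{itemize}
\item \emph{Highway I} has one cell, with $h=1/4$, $U_1=4$ and $\alpha_1=2-\varepsilon$.
\item \emph{Highway II} has two cells and a gain $\kappa>0$. Its parameters are $h=1/(4\max\{1,\kappa\})$, $F_{1,s}=U_1=\alpha_1=4$, $U_2=2$, $\alpha_2=1-\varepsilon$ and $\mu_2(n_2)=(1+6\kappa-\kappa n_2)^+$.
\end{itemize}

\begin{prp}\label{prp_sharp}
In both highways $d=h^2/2$, and for the last buffer the limit in \eqref{eq_drift} exists and gives $D_K=-\varepsilon$. As $\varepsilon\downarrow0$, the left side of \eqref{eq_bound} for $k=K$ is $d/\varepsilon+O(1)$ in Highway~I and $\kappa^2d/\varepsilon+O(1)$ in Highway~II. In Highway~I, for $0<\varepsilon<h$ and $z\ge0$,
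\[
\liminf_{t\to\infty}\Pr\{Q_1(t)>z\}\ge\frac{h}{h+\varepsilon}\exp\Big(-\frac{2\varepsilon(z+8)}{h^2-\varepsilon^2}\Big).
\]
\end{prp}

The proof is in Appendix~F. Thus $d$ in \eqref{eq_bound} cannot be replaced by any smaller multiple of $d$, and the linear dependence of $\theta$ on $\varepsilon$ cannot be improved. Highway~II, whose mainline is overloaded, attains \eqref{eq_bound} asymptotically at $\kappa=w_2$ and violates it for every $\kappa>w_2$. Above the wave speed, the meter amplifies the capacity fluctuations that it passes to the ramp.

\section{Concluding remarks}\label{sec_conclude}

For monotone meters, $K$ saturated runs determine stability and the growth rate of every queue. The same drifts control mean queues and tails, with constants that do not depend on the controller. In the design problem of \cite{tang}, restricted to this class, one can therefore minimize $\sum_k1/|D_k|$ subject to $D_k<0$ without excluding any stabilizing controller. We have not given an efficient algorithm for that optimization. We also leave open whether the equivalence in Theorem~\ref{thm_main}(i) extends to non-monotone meters, since Proposition~\ref{prp_sharp} rules out only the extension of the queue bound.

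\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm_main}}

We use three lemmas, which assume monotone meters and are proved in Appendices~G--I. Along a solution, the \emph{net inflow} of buffer $k$ is
\[
\xi_k(t)=\alpha_{k,S(t)}-m_k(N_k(t)).
\]
All mode paths have finitely many jumps in bounded intervals.

\begin{lmm}\label{lmm_compare}
Each mode path and initial state, with any set of saturated buffers, determine a unique solution. Let $X,X'$ be solutions with mode paths $S,S'$ and the same saturated set $A$. Let $W=\sum_i(X_i-X_i')^+$, summed over the finite coordinates. Then, for $t\ge t_0$,
\begin{equation}\label{eq_dissipation}
W(t)+\sum_{k\in A}\int_{t_0}^t(\xi_k-\xi_k')^+\dd\tau\le W(t_0)+\int_{t_0}^ta(S,S')\dd\tau.
\end{equation}
Solutions with a common mode path preserve the coordinatewise order, even if their saturated sets differ.
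\end{lmm}

\begin{lmm}\label{lmm_sandwich}
Let $X$ be a solution with $Q_k(0)=q_k<\infty$; other buffers may be saturated. Replace $q_k$ by $\infty$, keep the mode path, and let $\tilde\xi$ be the net inflow of buffer $k$ in the resulting solution. Then
\[
q_k+\int_0^t\tilde\xi\dd\tau\le Q_k(t)\le\sup_{0\le u\le t}\Big\{q_k\mathbf 1_{\{u=0\}}+\int_u^t\tilde\xi\dd\tau\Big\}.
\]
\end{lmm}

Let $S$ now be the stationary mode chain on $\mathbb R$. Let $X^{A,u}$ be the solution started at time $u$ with the buffers in $A$ saturated and every other coordinate zero. This is the least state with saturated set $A$. By order preservation, $X^{A,u}(t)$ increases as $u$ decreases. For $k\in A$, its net inflow therefore has a limit:
\[
\xi_k^{A,u}(t)\uparrow\xi_k^A(t)\quad(u\to-\infty),\qquad D_k^A:=\E[\xi_k^A(0)].
\]
The process $\xi_k^A$ is bounded, stationary and ergodic, and it depends only on the past of $S$. Since $\xi_k^{A,0}(t)$ has the law of $\xi_k^{A,-t}(0)$, the limit in \eqref{eq_drift} exists and $D_k=D_k^{\{k\}}$.

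\begin{lmm}\label{lmm_kingman}
Let $k\in A$. Then $t^{-1}\int_0^t\xi_k^{A,0}\dd\tau\to D_k^A$ almost surely. Moreover, for every $b>D_k^A$ and every $t$,
\begin{equation}\label{eq_kingman}
\E\Big[\sup_{u\le t}\int_u^t(\xi_k^A-b)\dd\tau\Big]\le\frac{d}{b-D_k^A}.
\end{equation}
\end{lmm}

\emph{Proof of (iii).} For later use, allow the initial state $x$ to have a saturated set $A$ with $k\notin A$. Drive the highway by $S$. By Lemma~\ref{lmm_compare},
\[
0\le\int_0^t\big(\tilde\xi-\xi_k^{A\cup\{k\},0}\big)\dd\tau\le|x|.
\]
Lemma~\ref{lmm_kingman} then gives
\begin{equation}\label{eq_lln}
\frac1t\int_0^t\tilde\xi\dd\tau\to D_k^{A\cup\{k\}}\quad\text{a.s.}
\end{equation}
If a continuous function $J$ satisfies $J(t)/t\to D$, then $(J(t)-\min_{[0,t]}J)/t\to D^+$. Lemma~\ref{lmm_sandwich} and $Q_k\ge0$ therefore imply
\begin{equation}\label{eq_growth}
Q_k(t)/t\to\big(D_k^{A\cup\{k\}}\big)^+\quad\text{a.s.}
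\end{equation}
Every $p_s$ is positive, so this also holds given $S(0)=s$. Taking $A=\emptyset$ proves (iii).

\emph{Proof of (ii).} Let the highway start at a finite state $x$, with a mode chain $S^\circ$. Run $S^\circ$ and $S$ independently until they meet and together afterwards. Then $\Gamma=\int_0^\infty a(S^\circ,S)\dd\tau$ has a finite second moment. If $S^\circ(0)$ has law $p$, take $S^\circ=S$ and $\Gamma=0$ instead.

Put $\chi=(\tilde\xi-\xi_k^{\{k\},0})^+$. By the construction of $\xi_k^{\{k\}}$ and by \eqref{eq_dissipation},
\[
\tilde\xi\le\xi_k^{\{k\}}+\chi,\qquad q_k+\int_0^\infty\chi\dd\tau\le|x|+\Gamma.
\]
Fix $0<\delta<|D_k|$. Lemma~\ref{lmm_sandwich} gives $Q_k(t)\le Y(t)+z(t)$, where
\[
Y(t)=\sup_{u\le t}\int_u^t\big(\xi_k^{\{k\}}+\delta\big)\dd\tau,\qquad
z(t)=\sup_{0\le u\le t}\Big\{q_k\mathbf 1_{\{u=0\}}+\int_u^t(\chi-\delta)\dd\tau\Big\}.
\]
By \eqref{eq_kingman}, $\E[Y(t)]\le d/(|D_k|-\delta)$.

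The function $z$ is a fluid queue with inflow $\chi$ and service rate $\delta$. Let $V(t)=z(t)+\int_t^\infty\chi\dd\tau$. Then $V$ is nonincreasing, $V\ge z$, and $\dot V=-\delta$ almost everywhere on $\{z>0\}$. Hence $\delta z\le-V\dot V$, and so $\int_0^\infty z\dd\tau\le V(0)^2/(2\delta)$. We obtain
\begin{equation}\label{eq_finite}
\frac1t\int_0^t\E[Q_k(\tau)]\dd\tau\le\frac{d}{|D_k|-\delta}+\frac{\E[(|x|+\Gamma)^2]}{2\delta t}.
\end{equation}
Let $t\to\infty$ and then $\delta\downarrow0$.

\emph{Proof of (i).} Sufficiency follows by summing \eqref{eq_bound} over $k$. For necessity, fix $k$ and put $\Lambda=\sum_j\bar\alpha_j$. Let $\varphi(t)$ be the mean of $f_K$ at time $t$ along $X^{\{k\},0}$. It is also the mean of $f_K$ at time 0 along $X^{\{k\},-t}$. Since $f_K$ is nondecreasing in the state, $\varphi(t)$ increases to a limit $\varphi_\infty$. Conservation of vehicles gives
\begin{equation}\label{eq_conservation}
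\E\int_0^t\xi_k^{\{k\},0}\dd\tau=\Lambda t-\int_0^t\varphi\dd\tau-\E|X^{\{k\},0}(t)|.
\end{equation}
In particular, $D_k\le\Lambda-\varphi_\infty$.

Suppose that \eqref{eq_stable} holds. Let $X$ start at $(Z+B+2)e_k$, driven by $S$. By \eqref{eq_stable}, there is $T>0$ with $\E|X(T)|\le Z+B+1$. The expected outflow from cell $K$ during $[0,T]$ is then at least $\Lambda T+1$. Since $X\le X^{\{k\},0}$,
\[
T\varphi_\infty\ge\int_0^T\varphi\dd\tau\ge\Lambda T+1.
\]
Hence $D_k\le-1/T<0$. \qed

\subsection{Proof of Theorem~\ref{thm_tail}}

Let $T=4KL/\varepsilon$, and write $X^x$ for the solution started at $x$.

\emph{Step 1: drift over time $T$.} First let the initial mode have law $p$, and let $|x|\le L$. Inequality \eqref{eq_finite} with $\delta=\varepsilon/2$ gives
\[
\frac1T\int_0^T\E|X^x(t)|\dd t\le B+\frac{2Kd}{\varepsilon}+\frac L4.
\]
For the empty initial state, Lemma~\ref{lmm_sandwich} and \eqref{eq_kingman} with $b=0$ give $\E|X^0(T)|\le B+Kd/\varepsilon$. By Lemma~\ref{lmm_compare}, $|X^x(t)|-|X^0(t)|$ is nonincreasing. Therefore
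\[
\E|X^x(T)|\le\E|X^0(T)|+\frac1T\int_0^T\E|X^x(t)|\dd t\le2B+\frac{3Kd}{\varepsilon}+\frac L4.
\]
By \eqref{eq_dissipation}, fixing the initial mode adds at most $\bar C$ to this expectation. The result is at most $L/2$. If $|x|>L$, compare $X^x$ with the solution started at $Lx/|x|$, again by \eqref{eq_dissipation}. For every initial mode and state, we conclude that
\begin{equation}\label{eq_step1}
\E|X^x(T)|\le\max\{|x|,L\}-L/2.
\end{equation}

\emph{Step 2: concentration.} We use the method of bounded differences \cite{mcd}. Divide $[0,T]$ into blocks of length $\ell=\bar C/\bar a$, with a last block of length $\ell'<\ell$ if needed. Reveal the mode path one block at a time.

Consider two histories that differ only in the newly revealed block. By \eqref{eq_dissipation} and the Markov property, their conditional means of $|X^x(T)|$ differ by at most $\bar a\ell+\bar C=2\bar C$. For a shorter last block the difference is at most $\bar a\ell'$. The squares of these bounds sum to at most $4\nu T$.

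Hoeffding's lemma states that a centered variable $M$ with values in an interval of length $c$ satisfies $\E[e^{\theta M}]\le e^{\theta^2c^2/8}$. Applying it to each martingale increment gives
\[
\E\big[e^{\theta|X^x(T)|}\big]\le\exp\big(\theta\,\E|X^x(T)|+\theta^2\nu T/2\big).
\]

\emph{Step 3: iteration.} Our constants satisfy $\theta\nu T/2=L/4$ and $\theta L\ge4$. With \eqref{eq_step1}, this yields
\[
\E\big[e^{\theta|X^x(T)|}\big]\le e^{-1}\big(e^{\theta|x|}+e^{\theta L}\big).
\]
Since $|X(t)|$ has a deterministic bound on $[0,T]$, iteration by the Markov property gives $\limsup_t\E[e^{\theta|X(t)|}]\le e^{\theta L}/(e-1)$. The tail bound follows from Markov's inequality. \qed

\subsection{Proof of Theorem~\ref{thm_estimate}}

For $j\in A$, apply \eqref{eq_kingman} with $b=D_j^A+\delta$ to get
\begin{equation}\label{eq_sqrt}
\E\Big[\sup_{0\le u\le T}\int_u^T(\xi_j^A-D_j^A)\dd\tau\Big]\le\inf_{\delta>0}\Big(\frac d\delta+\delta T\Big)=2\sqrt{dT}.
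\end{equation}
Consider a buffer $j\ne k$ in the $k$-saturated run, and put $\vartheta_j=(D_j^{\{j,k\}})^+$. Lemma~\ref{lmm_sandwich} applies with $\tilde\xi=\xi_j^{\{j,k\},0}\le\xi_j^{\{j,k\}}$. By \eqref{eq_sqrt},
\[
\E[Q_j(T)]\le\vartheta_jT+2\sqrt{dT}.
\]
Also, $\E[Q_j(t)]/t\to\vartheta_j$ by \eqref{eq_growth} and bounded convergence. Dividing \eqref{eq_conservation} by $t$ and letting $t\to\infty$ shows that
\[
D_k=\Lambda-\varphi_\infty-\sum_{j\ne k}\vartheta_j.
\]
Now use \eqref{eq_conservation} at time $T$, together with $\varphi\le\varphi_\infty$:
\[
T\,\E[\hat D_k(T)]\ge TD_k-B-2(K-1)\sqrt{dT}.
\]
The variable $D^*=T^{-1}\int_0^T\xi_k^{\{k\}}\dd\tau$ has mean $D_k$ and satisfies $D^*\ge\hat D_k(T)$. This proves \eqref{eq_bias}.

Finally, \eqref{eq_sqrt} gives $\E|D^*-D_k|=2\E[(D^*-D_k)^+]\le4\sqrt{d/T}$. Since $\E|D^*-\hat D_k(T)|=D_k-\E[\hat D_k(T)]$, the triangle inequality gives \eqref{eq_error}. \qed

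\subsection{Proof of Proposition~\ref{prp_compare}}

Fix $t$ and start from $x+Le_k$ with $L>U_kt$. During $[0,t]$, the solution stays in $\mathcal M\cap\{q_k>0\}$ and satisfies $\dot Q_k=\tilde\xi$. Here $\tilde\xi$ is as in Lemma~\ref{lmm_sandwich}, and it does not depend on $L$. Integrate the assumed inequality and use $Q_j(t)\ge0$:
\[
\int_0^t\tilde\xi\dd\tau\le\int_0^tb_{S(\tau)}\dd\tau+\sum_{j\ne k}g_jq_j+\max\psi-\min\psi.
\]
Divide by $t$, and apply \eqref{eq_lln} and the ergodic theorem. \qed

\subsection{Proof of Proposition~\ref{prp_example}}

We use the original units. The weighted net flow of buffer 1 in \cite{tang} is
\[
\alpha_1+450-\big(1-\tfrac9{16}\rho\big)f_1-\tfrac34(1-\rho)r_2-\tfrac34\rho f_2,
\qquad\rho=\frac{n_2-\underline n_2}{180-\underline n_2},
\]
where $\underline n_2=(\frac34\alpha_1+600)/100$. It is maximized over a set that contains states with $q_2=0$ and any $n_2\in[\underline n_2,180]$. At these states, $f_1\le4000$ and $r_2\le600$. In mode 1, the choice $n_2=\underline n_2$ gives at least $\alpha_1-4000$. In mode 2, the choice $n_2=180$ gives at least $\alpha_1-3550$. The average is $\alpha_1-3775$.

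Now let $\alpha_1<4000$, and use the stated meter, which is monotone. In both saturated runs $n_2\le180$, because $R_2\le3000\le f_2$ whenever $n_2\ge180$. Thus $R_2-r_2\ge3000$, and cell 1 is never blocked. In the 1-saturated run, $n_1\le40$ and $r_1=4000$ at all times. Hence $D_1=\alpha_1-4000<0$.

In the 2-saturated run, $\beta_1f_1\le\frac34\alpha_1=3000-g$ with $g>0$. We use a weighted flow as in \cite{tang}, but with the weight
\[
\omega(n_2)=\frac{1200-m_2(n_2)}{3000-m_2(n_2)}\in[0,2/5].
\]
It is positive only if $n_2>132$, and then $f_2=F_{2,s}$. Therefore
\[
m_2-\omega l_2\dot n_2=(1-\omega)m_2+\omega(f_2-\beta_1f_1)\ge
\begin{cases}(1-\omega)m_2+3000\,\omega=1200,&s=1,\\(1-\omega)m_2+g\,\omega\ge\min\{360,g/4\},&s=2.\end{cases}
\]
For the last inequality, note that either $m_2\ge600$ or $\omega\ge1/4$. The time integral of $\omega(n_2)\dot n_2$ is bounded, and each mode has probability $1/2$. Averaging gives $c_2>600$, so $D_2<0$. Theorem~\ref{thm_main} yields stability.

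If $\alpha_1=4000$, then $Q_1+l_1N_1$ is nondecreasing under any meter. No single $Z$ can then satisfy \eqref{eq_stable} for all initial states. \qed

\subsection{Proof of Proposition~\ref{prp_sharp}}

We use the classical solution of the two-state fluid queue \cite{ams}. Suppose that the net inflow switches at rate 1 between $-\varepsilon+g$ and $-\varepsilon-g$, where $0<\varepsilon<g$. From any initial condition, the content $H_g(t)$ has limiting tail and long-run mean
\begin{equation}\label{eq_onoff}
\Pr\{H_g>z\}=\frac{g}{g+\varepsilon}\exp\Big(-\frac{2\varepsilon z}{g^2-\varepsilon^2}\Big),\qquad
\E[H_g]=\frac{g(g-\varepsilon)}{2\varepsilon}.
\end{equation}

Call the modes $-$ and $+$. Then $a(-,+)=2h$ and $a(+,-)=0$. Coupling the chains at their first meeting gives $C(+,-)=0$ and $C(-,+)\le h$. The mean capacities of the two chains differ by $2he^{-2t}$, so $C(-,+)\ge h$ as well. Thus $d=h^2/2$.

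\emph{Highway I.} In the saturated run, $N_1\ge3$ after a bounded time, and then $f_1=F_{1,S}$. Conservation gives $c_1=2$, so $D_1=-\varepsilon$. In the actual highway, the derivative of $Q_1+N_1$ is at least $\alpha_1-F_{1,S}$. Hence $Q_1+8\ge H_h$, where $H_h(0)=0$. Both claims follow from \eqref{eq_onoff} and \eqref{eq_bound}.

\emph{Highway II.} The existence proof in Appendix~G does not use \eqref{eq_monotone}, and what follows holds for every solution. Whatever the value of $q_1$, we have $r_1=\min\{4,8-n_1\}$. So $\dot n_1\ge4-n_1$ when $n_1\le4$, and $N_1\ge3$ after a bounded time.

From then on, the inflow to cell 2 is at least $\min\{3,8-n_2\}$, while its outflow is at most $9/4$. Hence $N_2\ge5$ after a further bounded time. The inflow is then exactly $8-N_2$, and $z=6-N_2$ satisfies
\[
\dot z=F_{2,S}-2-z.
\]
Thus $\E[z(t)]\to0$, and $|z|\le2h$ after some deterministic time $t_1$. For $t\ge t_1$ we have $m_2=1+\kappa z$. It follows that $c_2=1$, that $D_2=-\varepsilon$, and that
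\[
\xi_2=-\varepsilon-\kappa(F_{2,S}-2)+\kappa\dot z.
\]
The integral of $\kappa\dot z$ over any interval after $t_1$ is at most $4\kappa h\le1$ in absolute value. Since $Q_2$ is the fluid queue with net inflow $\xi_2$, we get $|Q_2-H_{\kappa h}|\le1$ after $t_1$, where $H_{\kappa h}(t_1)=Q_2(t_1)$. Now apply \eqref{eq_onoff}. \qed

\subsection{Proof of Lemma~\ref{lmm_compare}}

\emph{Comparison.} Let $G(s,x)\in\mathbb R^{2K}$ be the vector field in \eqref{eq_model}. For a saturated buffer, its component is $\alpha_{k,s}-m_k(n_k)$. We claim that each component is nondecreasing in all the other coordinates.

The flow $r_k$ is nondecreasing in $q_k$ and nonincreasing in $n_k$. For $k\ge2$, the total inflow
\[
f_{k-1}+r_k=\min\big\{\min\{v_{k-1}n_{k-1},F_{k-1,s}\}+r_k,\ R_k(n_k)\big\}
\]
is nondecreasing in $n_{k-1}$ and $q_k$. The flow $f_{k-1}$ is nonincreasing in $q_k$. By \eqref{eq_monotone}, it is also nonincreasing in $n_k$. To see this when $q_k=0$, write $R_k-r_k=\max\{R_k-\alpha_{k,s},R_k-m_k\}$. This proves the claim. In addition, $\sum_iG_i=\sum_k\alpha_{k,s}-f_K$ is nonincreasing in $x$.

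Let $I$ be an index set with $x_i\ge x_i'$ on $I$ and $x_i\le x_i'$ off $I$. Let $y$ be the coordinatewise maximum of $x$ and $x'$. The claim gives $G_i(s,x)\le G_i(s,y)$ on $I$ and $G_i(s,x')\le G_i(s,y)$ off $I$. Hence
\begin{equation}\label{eq_state}
\sum_{i\in I}\big(G_i(s,x)-G_i(s,x')\big)\le\sum_i\big(G_i(s,y)-G_i(s,x')\big)\le0.
\end{equation}

Next, change the parameters from those of $s'$ to those of $s$, one at a time.
\begin{itemize}
\item Changing $F_k$, for $k<K$, raises one component and lowers another, by at most $|F_{k,s}-F_{k,s'}|$.
\item Changing $F_K$ affects one component, and raises it by at most $(F_{K,s'}-F_{K,s})^+$.
\item Every component is nondecreasing in $\alpha_k$, and their sum changes by exactly the change in $\alpha_k$.
\end{itemize}
By \eqref{eq_a}, it follows that
\begin{equation}\label{eq_mode}
\sum_i\big(G_i(s,x')-G_i(s',x')\big)^+\le a(s,s').
\end{equation}
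At time $t$, let $I$ consist of the finite coordinates with $X_i>X_i'$ and the saturated buffers with $\xi_k>\xi_k'$. By \eqref{eq_state} and \eqref{eq_mode}, almost everywhere,
\[
\dot W+\sum_{k\in A}(\xi_k-\xi_k')^+=\sum_{i\in I}\big(G_i(S,X)-G_i(S',X')\big)\le a(S,S').
\]
This proves \eqref{eq_dissipation}. It also gives uniqueness, continuous dependence on the data, and order preservation for equal saturated sets. On a bounded time interval, a saturated buffer can be replaced by a sufficiently large finite queue. Order preservation therefore extends to different saturated sets.

\emph{Existence.} It suffices to treat one mode $s$, finite queues and an interval $[0,T]$. For $\eta>0$, replace $r_k$ throughout \eqref{eq_model} by
\[
r_k^\eta=\min\{m_k(n_k),\ \alpha_{k,s}+q_k/\eta\}.
\]
The resulting field is Lipschitz and bounded uniformly in $\eta$, and it leaves the state space invariant. Along a sequence $\eta\downarrow0$, its solutions $(Q^\eta,N^\eta)$ converge uniformly to a Lipschitz function $(Q,N)$, and their derivatives converge weakly.

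Where $Q_k>0$, we have $r_k^\eta\to m_k(N_k)$. On $\mathcal Z=\{t:Q_k(t)=0\}$, we have $\dot Q_k=0$ almost everywhere, so $r_k^\eta\to\alpha_{k,s}$ weakly on $\mathcal Z$. Now use
\[
\min\{\alpha_{k,s},m_k(N_k^\eta)\}\le r_k^\eta\le m_k(N_k^\eta).
\]
The upper bound gives $\alpha_{k,s}\le m_k(N_k)$ almost everywhere on $\mathcal Z$. The lower bound then gives $(\alpha_{k,s}-r_k^\eta)^+\to0$ there. Together with weak convergence, this implies convergence in $L^1(\mathcal Z)$. All flows therefore converge in $L^1[0,T]$ to those prescribed by \eqref{eq_model}, and $(Q,N)$ is a solution. \qed

\subsection{Proof of Lemma~\ref{lmm_sandwich}}

By order preservation, $\xi_k\le\tilde\xi$. Let $u$ be the last zero of $Q_k$ in $[0,t]$, or $u=0$ if there is none. Then $\dot Q_k=\xi_k$ almost everywhere on $(u,t)$, which gives the upper bound.

For the lower bound, add $L>U_kt$ vehicles to the initial queue. The enlarged queue stays positive on $[0,t]$, so its value at time $t$ is $q_k+L+\int_0^t\tilde\xi\dd\tau$. By \eqref{eq_dissipation}, this value is at most $Q_k(t)+L$. \qed

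\subsection{Proof of Lemma~\ref{lmm_kingman}}

For $t\ge L$, we have $\xi_k^{A,t-L}(t)\le\xi_k^{A,0}(t)\le\xi_k^A(t)$. Both outer processes are stationary and ergodic in $t$. The mean of the lower one tends to $D_k^A$ as $L\to\infty$. The ergodic theorem proves the first assertion.

For \eqref{eq_kingman}, stationarity allows us to take $t=0$. Put $\zeta=\xi_k^A-b$ and $\varepsilon=b-D_k^A$, so that $\E[\zeta(0)]=-\varepsilon$.

\emph{Step 1: reduction to a covariance.} We do not yet know that the supremum in \eqref{eq_kingman} is integrable, so we add a leak of rate $\eta>0$:
\[
y(t)=\sup_{u\le t}\int_u^te^{-\eta(t-\tau)}\zeta(\tau)\dd\tau.
\]
The process $y$ is stationary, nonnegative and bounded. With $J(t)=\int_{-\infty}^te^{\eta\tau}\zeta(\tau)\dd\tau$, we have $e^{\eta t}y(t)=J(t)-\inf_{u\le t}J(u)$. Hence $y$ is locally Lipschitz, and $\dot y=\zeta-\eta y$ almost everywhere on $\{y>0\}$. It follows that
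\[
\tfrac12\big(y(1)^2-y(0)^2\big)=\int_0^1(y\zeta-\eta y^2)\dd\tau.
\]
Taking expectations gives $\E[y(0)\zeta(0)]\ge0$. Equivalently,
\begin{equation}\label{eq_cov}
\varepsilon\,\E[y(0)]\le\Cov(y(0),\zeta(0)).
\end{equation}

\emph{Step 2: decomposition by mode transitions.} Let $\Pi$ be a Poisson process on $\mathbb R\times\mathcal S^2$ with intensity $\lambda_{s,s'}\dd u$. A point $(u,s,s')$ moves the chain to $s'$ if it is in mode $s$ just before time $u$. Otherwise the point has no effect. By irreducibility, the points in a unit interval send all modes to a common mode with positive probability. Almost surely, such intervals occur arbitrarily far in the past. This realizes the stationary chain $S$ as a nonanticipating function of $\Pi$ that commutes with time shifts.

For a functional $\Phi$ of $\Pi$, define
\[
\nabla_{u,s,s'}\Phi=\E\big[\Phi(\Pi+\delta_{(u,s,s')})-\Phi(\Pi)\ \big|\ \text{the points of $\Pi$ before time }u\big].
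\]
The covariance identity \cite[Theorem~1.5]{lp}, with points ordered by time, states that for square-integrable $\Phi$ and $\Psi$,
\[
\Cov(\Phi,\Psi)=\sum_{s,s'}\lambda_{s,s'}\int_{\mathbb R}\E\big[\nabla_{u,s,s'}\Phi\cdot\nabla_{u,s,s'}\Psi\big]\dd u,
\]
with absolute convergence. Apply it to $y(0)$ and $\zeta(0)$. Points at positive times contribute nothing. Shifting each remaining point to time zero gives
\begin{equation}\label{eq_shift}
\Cov(y(0),\zeta(0))=\sum_{s,s'}\lambda_{s,s'}\,\E\int_0^\infty g_{s,s'}(t)\,h_{s,s'}(t)\dd t,
\end{equation}
where $g_{s,s'}(t)=\nabla_{0,s,s'}y(t)$ and $h_{s,s'}(t)=\nabla_{0,s,s'}\zeta(t)$.

\emph{Step 3: the effect of one transition.} Fix $s,s'$ and drop these subscripts. Both $g$ and $h$ vanish unless $S(0-)=s$, an event of probability $p_s$. On this event, freeze the past. Continue it by a chain $S$ started at $s$, and by a chain $S'$ started at $s'$. Then
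\[
g(t)=\E[y'(t)-y(t)],\qquad h(t)=\E[\zeta'(t)-\zeta(t)],
\]
where primes refer to $S'$ and the expectations are over the continuations. These quantities depend only on the two marginal laws, so we may use any coupling.

For each $u<0$, the two versions of $X^{A,u}$ agree at time zero. Apply \eqref{eq_dissipation} to them, and let $u\to-\infty$. Fatou's lemma gives the pathwise bound
\[
\int_0^\infty(\zeta'-\zeta)^+\dd\tau\le\int_0^\infty a(S',S)\dd\tau.
\]
Since $\zeta'=\zeta$ at negative times, the definition of $y$ also gives
\[
y'(t)-y(t)\le\int_0^t(\zeta'-\zeta)^+\dd\tau.
\]
Put $\phi(t)=\E[(\zeta'(t)-\zeta(t))^+]$. Then $h^+(t)\le\phi(t)$ and $g^+(t)\le\int_0^t\phi\dd\tau$. Therefore
\[
\int_0^\infty g^+h^+\dd t\le\frac12\Big(\int_0^\infty\phi\dd t\Big)^2\le\frac12\Big(\E\int_0^\infty a(S',S)\dd t\Big)^2.
\]
The left side does not depend on the coupling, so it is at most $C(s',s)^2/2$. Exchanging the two chains gives $\int_0^\infty g^-h^-\dd t\le C(s,s')^2/2$.

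Since $gh\le g^+h^++g^-h^-$, equations \eqref{eq_shift} and \eqref{eq_d} yield $\Cov(y(0),\zeta(0))\le d$. By \eqref{eq_cov}, $\E[y(0)]\le d/\varepsilon$ for every $\eta>0$. Finally,
\[
\liminf_{\eta\downarrow0}y(0)\ge\sup_{u\le0}\int_u^0\zeta\dd\tau,
\]
and Fatou's lemma proves \eqref{eq_kingman}. \qed

\end{document}
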